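\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lm}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\T}{\theta}
\newcommand{\hT}{\hat\theta_n}
\newcommand{\pa}{\partial}
\newcommand{\paa}{\partial^2_{\theta\theta'}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\title{A short proof of the limiting null distribution of the information matrix test in stationary time series models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study concerns the information matrix (IM) test for Gaussian innovations, whose limiting null distribution was derived by Liu and Song (2024). We give a short, self-contained proof of their main theorem under the same conditions. The score and the IM indicators are expanded together and exactly by means of a secant matrix, and the estimation error is cancelled from the resulting linear system. The proof needs no intermediate points, no convergence rate for the estimator, no continuity of third derivatives and no calculation of the Gaussian Hessian. It quotes only the ergodic theorem and the martingale central limit theorem, and it applies to vector series as well.
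\end{abstract}

\noindent{\bf Key words and phrases}: information matrix test, normality test, quasi-maximum likelihood, secant matrix, martingale difference.

\section{Introduction}\label{Sec:intro}

Gaussian innovations are a working assumption in much of time series analysis. Since innovations are not observed, any test of this assumption depends on estimated parameters, and the effect of estimation on its null distribution has to be determined. This has often been done one class of models at a time. See, for example, \citet{kilian} and \citet{kulperger} for the Jarque--Bera test.

The information matrix (IM) test of \citet{white82} checks whether the Hessian of the log-likelihood and the outer product of the score cancel on average. \citet{liusong} used it to test normality in a general conditional location-scale model, and their main theorem (their Theorem 2) states that the IM statistic is asymptotically normal under the null hypothesis. They first prove the consistency and asymptotic normality of the Gaussian quasi-maximum likelihood estimator (QMLE), using a uniform ergodic theorem and a Taylor expansion. They then calculate the Hessian and the outer product term by term. Finally, they insert the linear representation of the QMLE into a second Taylor expansion.

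The shortest earlier arguments that we know come from the general theory of moment tests; see \citet{newey}, \citet{tauchen}, \citet{white87} and \citet{nm}. They derive consistency from a uniform law of large numbers and a theorem on maximizers, and then expand the moment functions, row by row, at random intermediate points. Such points require care \citep{feng,yang,coretto}. Moreover, the limit of the Jacobian at these points is obtained from its continuity, which the conditions of Liu and Song do not provide. The established alternative \citep[Section 7]{nm} does without continuity, but it passes through stochastic equicontinuity and a separate proof of $\sqrt n$-consistency.

In this study, we avoid both routes. We write the increment of the score and the IM indicators as one secant matrix times the increment of the parameter. This matrix is a continuous function of the parameter even when the Jacobian is not. Hence the elementary lemma that proves consistency also gives the limit of its average. What remains is an exact linear system, from which one matrix multiplication removes the estimation error.

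The ingredients are classical, and our contribution is only their combination. Lemma \ref{lm_erg} below is the sequential form of the uniform ergodic theorem. It is proved by the shrinking-neighborhood argument of \citet{wald}; see also \citet{hansen}. Lemma \ref{lm_mds} is the conditional form of the identities of \citet{bartlett}. The secant matrix is Carath\'eodory's description of the derivative \citep{acosta}, written with the rank-one formula of \citet{broyden}. Stacking the estimating equations with the tested moments goes back at least to \citet{newey} and \citet{tauchen}, and the normalized remainder inside our secant matrix appears in \citet[Section 7]{nm}.

Section \ref{Sec:2} states the conditions and the theorem, Section \ref{Sec:3} treats vector series, and Section \ref{Sec:4} concludes. All proofs are in the Appendix.

\section{Main results}\label{Sec:2}

Consider a strictly stationary and ergodic series $\{X_t\,|\,t\in\mathbb Z\}$, with $\F_t=\sigma(X_u: u\le t)$, that satisfies
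\[
X_t=\mu_t(\T_0)+\sigma_t(\T_0)e_t .
\]
Here $\T_0$ is an interior point of a compact set $\Theta\subset\mathbb R^p$. For $\T\in\Theta$, $\mu_t(\T)$ and $\sigma_t(\T)>0$ are measurable functions, the same for every $t$, of $(X_{t-1},X_{t-2},\dots)$. The innovations are i.i.d.\ with mean zero and variance one, and $e_t$ is independent of $\F_{t-1}$. The null hypothesis is
\[
H_0:\ e_t\sim N(0,1).
\]
Put
\[
l_t(x;\T)=-\frac12\Big(\log\sigma_t^2(\T)+\frac{(x-\mu_t(\T))^2}{\sigma_t^2(\T)}\Big),\qquad l_t(\T)=l_t(X_t;\T).
\]
Let $\tilde l_t(\T)$ be the version of $l_t(\T)$ computed from the sample and chosen initial values. The QMLE $\hT$ is a measurable maximizer of $\sum_{t=1}^n\tilde l_t(\T)$ over $\Theta$.

Fix $q$ pairs of indices $(i_k,j_k)$. Define the score $s_t=\pa_\T l_t$ and the vector $d_t$ of IM indicators, whose entries are
\[
d_{t,k}=\pa^2_{\T_{i_k}\T_{j_k}}l_t+\pa_{\T_{i_k}}l_t\,\pa_{\T_{j_k}}l_t,\qquad k=1,\dots,q.
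\]
Define $\tilde s_t$ and $\tilde d_t$ from $\tilde l_t$ in the same way. The IM statistic is
\[
T_n=\frac1{\sqrt n}\sum_{t=1}^n\tilde d_t(\hT).
\]
We write $\nabla$ for the Jacobian in $\T$, and $\|\cdot\|$ for the Euclidean norm and the associated operator norm. Set $\J=\E[\paa l_t(\T_0)]$ and $\K=\E[\nabla d_t(\T_0)]$.

The following conditions and their labels are those of \citet{liusong}. In them, $N$ is a neighborhood of $\T_0$ on which $\tilde l_t$ is twice differentiable, as {\bf C4} presupposes.
\begin{enumerate}
\item[\bf A1.] For every $\T\in\Theta$, the sequence $\{l_t(\T)\}$ is strictly stationary and ergodic.
\item[\bf A2.] $\T_0$ is the only maximizer of $\E\, l_t(\T)$ over $\Theta$.
\item[\bf A3.] (a) $\E\sup_\Theta|l_t|<\infty$, and (b) $n^{-1}\sum_{t=1}^n\sup_\Theta|l_t-\tilde l_t|\to0$ a.s.
\item[\bf A4.] $\mu_t$ and $\sigma_t^2$ are of class $C^2$ in $\T$.
\item[\bf A5.] $\E\|s_t(\T_0)\|^2<\infty$, and $\J$ is nonsingular.
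\item[\bf A6.] $\E\sup_N\|\paa l_t\|<\infty$.
\item[\bf A7.] $n^{-1/2}\sum_{t=1}^n\|s_t(\T_0)-\tilde s_t(\T_0)\|\to0$ a.s.
\item[\bf C1.] For every $x$, the map $\T\mapsto l_t(x;\T)$ is continuous and three times differentiable.
\item[\bf C2.] $\E\sup_N\|\nabla d_t\|<\infty$.
\item[\bf C3.] $d_t(\T_0)$ and $d_t(\T_0)-\K\J^{-1}s_t(\T_0)$ have finite second moments.
\item[\bf C4.] $n^{-1/2}\sum_{t=1}^n\sup_N\|\paa l_t-\paa\tilde l_t\|$ and $n^{-1/2}\sum_{t=1}^n\sup_N\|s_ts_t'-\tilde s_t\tilde s_t'\|$ are $o_P(1)$.
\end{enumerate}

\begin{theorem}[Liu and Song, 2024, Theorem 2]\label{thm_main}
If {\bf A1}--{\bf A7}, {\bf C1}--{\bf C4} and $H_0$ hold, then
\[
T_n\dto N_q(0,V),\qquad V=\cov\big(d_t(\T_0)-\K\J^{-1}s_t(\T_0)\big).
\]
\end{theorem}

The matrix $V$ may be singular. When it is not, Slutsky's theorem gives $T_n'\hat V_n^{-1}T_n\dto\chi^2_q$ for every consistent estimator $\hat V_n$ of $V$, which is Theorem 3 of \citet{liusong}.

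\begin{remark}
We have changed one condition. The original {\bf A5} asks that $\J$ be positive definite. This is a slip of sign, since Lemma \ref{lm_mds} gives $\J=-\mathcal I$ under $H_0$, where $\mathcal I=\E[s_t(\T_0)s_t(\T_0)']$. Nonsingularity covers both the printed and the intended condition. The time invariance of $\mu_t$ and $\sigma_t$, and the independence of $e_t$ from the past, are conventions of the model that the original proof also uses.
\end{remark}

\begin{remark}
The conditions do not make $\nabla d_t$ continuous, so results that assume a continuous Jacobian do not cover Theorem \ref{thm_main}. For example, take $\Theta=[-1/2,1/2]$, $\T_0=0$, $\sigma_t=1$, $\tilde l_t=l_t$ and $\mu_t(\T)=\T+\T^6\sin(1/\T)$, with $\mu_t(0)=0$. All the conditions hold under $H_0$. However, $\nabla d_t(\T)$ is the sum of $(X_t-\mu_t(\T))\,\pa^3_\T\mu_t(\T)$ and a continuous function, and $\pa_\T^3\mu_t(\T)=\cos(1/\T)+O(|\T|)$ has no limit at $\T_0$.
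\end{remark}

\begin{remark}
This remark concerns the estimation of $V$ and is not used below. Put $\Gamma=\E[d_t(\T_0)s_t(\T_0)']$. Lemma 2 of \citet{liusong} states that $\K=-\Gamma$. Together with $\J=-\mathcal I$, this gives $V=\E[d_t(\T_0)d_t(\T_0)']-\Gamma\mathcal I^{-1}\Gamma'$, as in \citet{lancaster}. The plus sign in their Remark 2 should therefore be a minus sign.
\end{remark}

\section{Applications}\label{Sec:3}

\citet{liusong} mention vector series as a topic for future work; IM tests for vector autoregressions are studied by \citet{amengual}. Because our proof calculates no derivative explicitly, it covers the vector case directly. Let $X_t\in\mathbb R^m$ satisfy $X_t=\mu_t(\T_0)+\Sigma_t^{1/2}(\T_0)e_t$, where $\Sigma_t(\T)$ is positive definite and the conventions of Section \ref{Sec:2} are in force. Put
\[
l_t(x;\T)=-\frac12\Big(\log\det\Sigma_t(\T)+(x-\mu_t(\T))'\Sigma_t^{-1}(\T)(x-\mu_t(\T))\Big).
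\]

\begin{theorem}\label{thm_vec}
Theorem \ref{thm_main} remains true for this model, with $\Sigma_t$ in place of $\sigma_t^2$ in {\bf A4} and with $H_0: e_t\sim N_m(0,I_m)$.
\end{theorem}

\section{Concluding remarks}\label{Sec:4}

We have reduced the limiting null distribution of the IM statistic to two short lemmas and the exact identity (\ref{system}). The estimator enters only through its consistency and its first-order condition. The Gaussian form of the likelihood enters only through Lemma \ref{lm_mds}. The same proof therefore serves for any other correctly specified conditional density that meets the remaining conditions and can be differentiated twice under the integral sign.

\section{Appendix}

A bar denotes the average over $t=1,\dots,n$. We quote two results about sequences of the form $Y_t=\psi(X_t,X_{t-1},\dots)$ with $\psi$ measurable.
\begin{itemize}
\item {\it Ergodic theorem} \citep{birkhoff}. If $\E\|Y_1\|<\infty$, then $\bar Y_n\to\E Y_1$ a.s.
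\item {\it Martingale central limit theorem} (\citealp{billingsley}, with the Cram\'er--Wold device). If $\E\|Y_1\|^2<\infty$ and $\E[Y_t|\F_{t-1}]=0$, then $\sqrt n\,\bar Y_n\dto N(0,\cov(Y_1))$.
\end{itemize}
Throughout, $B\subset N\cap\Theta$ is a closed ball with center $\T_0$ and radius $r>0$.

\subsection{Proofs for Section \ref{Sec:2}}

\begin{lm}\label{lm_erg}
Let $\varphi_t(\T)=\varphi(X_t,X_{t-1},\dots;\T)$ be a random matrix that is continuous in $\T$ on a compact set $C\subset\mathbb R^p$, with $\E\sup_C\|\varphi_1\|<\infty$. Then, outside a single null set,
\[
\bar\varphi_{n_k}(\vartheta_k)\to\E\,\varphi_1(\T)\qquad\text{whenever } n_k\to\infty \text{ and } \vartheta_k\to\T \text{ in } C.
\]
\end{lm}

\begin{proof}
Working entry by entry, we may take $\varphi_t$ real. Let $U$ range over a countable base of nonempty relatively open subsets of $C$. Outside one null set, the ergodic theorem holds for all the sequences $\inf_U\varphi_t$ and $\sup_U\varphi_t$, which are measurable by continuity. If $\T\in U$, then $\vartheta_k\in U$ eventually, so
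\[
\E\inf_U\varphi_1\le\liminf_k\bar\varphi_{n_k}(\vartheta_k)\le\limsup_k\bar\varphi_{n_k}(\vartheta_k)\le\E\sup_U\varphi_1 .
\]
As $U$ shrinks to $\T$, both bounds tend to $\E\,\varphi_1(\T)$ by dominated convergence.
\end{proof}

\begin{lm}\label{lm_mds}
Under $H_0$ and {\bf A4}--{\bf A6}, both $s_t(\T_0)$ and $\paa l_t(\T_0)+s_t(\T_0)s_t(\T_0)'$ have conditional mean zero given $\F_{t-1}$.
\end{lm}

\begin{proof}
Fix the past. Then $f(x;\T)=(2\pi)^{-1/2}\exp l_t(x;\T)$ is a normal density in $x$, and
\[
\pa_\T f=(\pa_\T l_t)f,\qquad \paa f=(\paa l_t+\pa_\T l_t\,\pa_{\T'}l_t)f .
\]
The function $l_t(x;\T)$ is quadratic in $x$, its coefficients are $C^2$ in $\T$, and its leading coefficient is negative. Hence, for $\T\in B$, both derivatives of $f$ are bounded by $c_1(1+x^4)e^{-c_2x^2}$, where $c_1,c_2>0$ depend only on the past. We may therefore differentiate $\int f\,dx=1$ twice under the integral sign at $\T_0$, so both derivatives integrate to zero. Under $H_0$, $f(\cdot\,;\T_0)$ is the conditional density of $X_t$. These integrals are thus the two conditional means, which exist by {\bf A5} and {\bf A6}.
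\end{proof}

\noindent{\bf Proof of Theorem \ref{thm_main}}

\smallskip
\noindent{\it Consistency.} Apply Lemma \ref{lm_erg} to $l_t$ on $\Theta$, as {\bf A3}(a) and {\bf C1} allow, and fix a sample path on which its conclusion and {\bf A3}(b) hold. Since $\hT$ is a maximizer, $\bar l_n(\hT)\ge\bar l_n(\T_0)-o(1)$. Passing to the limit along a subsequence shows that every limit point $\T$ of $\hT$ satisfies $\E\,l_1(\T)\ge\E\,l_1(\T_0)$. By {\bf A2} and compactness, $\hT\to\T_0$ a.s.

\smallskip
\noindent{\it The secant matrix.} Let $g_t=(s_t',d_t')'$ and $\tilde g_t=(\tilde s_t',\tilde d_t')'$. For $\T=\T_0+h\in B$, define
\[
G_t(\T)=\nabla g_t(\T_0)+\big\{g_t(\T)-g_t(\T_0)-\nabla g_t(\T_0)h\big\}\frac{h'}{\|h\|^2},
\]
where the last term is read as zero when $h=0$. Then
\begin{equation}\label{secant}
g_t(\T)=g_t(\T_0)+G_t(\T)(\T-\T_0).
\end{equation}
The matrix $G_t$ is continuous on $B$; at $\T_0$ this is exactly the differentiability of $g_t$ given by {\bf C1}. The mean value inequality gives $\|G_t(\T)\|\le3\sup_B\|\nabla g_t\|$, which is integrable by {\bf A6} and {\bf C2}. So Lemma \ref{lm_erg} applies again, and
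\begin{equation}\label{limit}
\begin{pmatrix}\J_n\\ \K_n\end{pmatrix}:=\bar G_n(\hT)\longrightarrow\E\,\nabla g_1(\T_0)=\begin{pmatrix}\J\\ \K\end{pmatrix}\quad a.s.
\end{equation}

\smallskip
\noindent{\it Cancellation.} By consistency, (\ref{limit}) and {\bf A5}, with probability tending to one $\hT$ is interior to $B$ and $\J_n$ is invertible. It suffices to work on this event. There $\sum_{t=1}^n\tilde s_t(\hT)=0$, so summing (\ref{secant}) at $\T=\hT$ gives
\begin{equation}\label{system}
\begin{pmatrix}0\\ T_n\end{pmatrix}=\sqrt n\,\bar g_n(\T_0)+R_n+\begin{pmatrix}\J_n\\ \K_n\end{pmatrix}\sqrt n\,(\hT-\T_0),
\end{equation}
where $R_n=n^{-1/2}\sum_{t=1}^n\{\tilde g_t(\hT)-g_t(\hT)\}$. The last $q$ entries of $R_n$ are $o_P(1)$ by {\bf C4}. The first $p$ entries are $o_P(1)$ by {\bf A7} and {\bf C4}, because the mean value inequality gives
\[
\sup_B\|\tilde s_t-s_t\|\le\|\tilde s_t(\T_0)-s_t(\T_0)\|+r\sup_B\|\paa\tilde l_t-\paa l_t\|.
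\]
Multiply (\ref{system}) on the left by $A_n=(-\K_n\J_n^{-1},\ I_q)$. The last term vanishes, leaving
\[
T_n=A_n\big\{\sqrt n\,\bar g_n(\T_0)+R_n\big\}.
\]
By (\ref{limit}), $A_n\to A=(-\K\J^{-1},\ I_q)$. By Lemma \ref{lm_mds}, {\bf A5} and {\bf C3}, $g_t(\T_0)$ is a square-integrable martingale difference. The martingale central limit theorem and Slutsky's theorem now give $T_n\dto N_q\big(0,\cov(Ag_t(\T_0))\big)$, and $Ag_t(\T_0)=d_t(\T_0)-\K\J^{-1}s_t(\T_0)$. \hfill$\Box$

\subsection{Proofs for Section \ref{Sec:3}}

\noindent{\bf Proof of Theorem \ref{thm_vec}}

\smallskip
\noindent Only Lemma \ref{lm_mds} uses the form of $l_t$. In its proof, take $f=(2\pi)^{-m/2}\exp l_t$. For a fixed past, $l_t(x;\T)$ is again quadratic in $x$ with $C^2$ coefficients, and the eigenvalues of $\Sigma_t^{-1}(\T)$ are bounded away from zero on $B$. The two derivatives of $f$ are thus bounded by $c_1(1+\|x\|^4)e^{-c_2\|x\|^2}$, and the rest is unchanged. \hfill$\Box$

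\begin{thebibliography}{99}\small

\bibitem[Acosta and Delgado(1994)]{acosta}
Acosta, E. and Delgado, C. (1994). Fr\'echet vs.\ Carath\'eodory. {\it American Mathematical Monthly} 101, 332--338.

\bibitem[Amengual et~al.(2021)]{amengual}
Amengual, D., Fiorentini, G. and Sentana, E. (2021). Tests for random coefficient variation in vector autoregressive models. CEMFI Working Paper 2108.

\bibitem[Bartlett(1953)]{bartlett}
Bartlett, M. S. (1953). Approximate confidence intervals. {\it Biometrika} 40, 12--19.

\bibitem[Billingsley(1961)]{billingsley}
Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. {\it Proceedings of the American Mathematical Society} 12, 788--792.

\bibitem[Birkhoff(1931)]{birkhoff}
Birkhoff, G. D. (1931). Proof of the ergodic theorem. {\it Proceedings of the National Academy of Sciences} 17, 656--660.

\bibitem[Broyden(1965)]{broyden}
Broyden, C. G. (1965). A class of methods for solving nonlinear simultaneous equations. {\it Mathematics of Computation} 19, 577--593.

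\bibitem[Coretto(2026)]{coretto}
Coretto, P. (2026). Statistical theory in the age of machine-assisted mathematics. arXiv:2609.04481.

\bibitem[Feng et~al.(2013)]{feng}
Feng, C., Wang, H., Han, Y., Xia, Y. and Tu, X. M. (2013). The mean value theorem and Taylor's expansion in statistics. {\it The American Statistician} 67, 245--248.

\bibitem[Hansen(1982)]{hansen}
Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. {\it Econometrica} 50, 1029--1054.

\bibitem[Kilian and Demiroglu(2000)]{kilian}
Kilian, L. and Demiroglu, U. (2000). Residual-based tests for normality in autoregressions: asymptotic theory and simulation evidence. {\it Journal of Business \& Economic Statistics} 18, 40--50.

\bibitem[Kulperger and Yu(2005)]{kulperger}
Kulperger, R. and Yu, H. (2005). High moment partial sum processes of residuals in GARCH models and their applications. {\it Annals of Statistics} 33, 2395--2422.

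\bibitem[Lancaster(1984)]{lancaster}
Lancaster, T. (1984). The covariance matrix of the information matrix test. {\it Econometrica} 52, 1051--1053.

\bibitem[Liu and Song(2024)]{liusong}
Liu, Z. and Song, J. (2024). Information matrix test for normality of innovations in stationary time series models. arXiv:2407.08565.

\bibitem[Newey(1985)]{newey}
Newey, W. K. (1985). Maximum likelihood specification testing and conditional moment tests. {\it Econometrica} 53, 1047--1070.

\bibitem[Newey and McFadden(1994)]{nm}
Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In {\it Handbook of Econometrics}, Vol.~IV, 2111--2245. Elsevier.

\bibitem[Tauchen(1985)]{tauchen}
Tauchen, G. (1985). Diagnostic testing and evaluation of maximum likelihood models. {\it Journal of Econometrics} 30, 415--443.

\bibitem[Wald(1949)]{wald}
Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. {\it Annals of Mathematical Statistics} 20, 595--601.

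\bibitem[White(1982)]{white82}
White, H. (1982). Maximum likelihood estimation of misspecified models. {\it Econometrica} 50, 1--25.

\bibitem[White(1987)]{white87}
White, H. (1987). Specification testing in dynamic models. In {\it Advances in Econometrics: Fifth World Congress}, Vol.~1, 1--58. Cambridge University Press.

\bibitem[Yang et~al.(2021)]{yang}
Yang, Y., Zhou, X. and Wang, M. (2021). A note on Taylor's expansion and mean value theorem with respect to a random variable. arXiv:2102.10429.

\end{thebibliography}

\end{document}
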